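# On the probability of not overestimating the mean absolute deviation about the mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent random sampling from a distribution with a finite mean. The smallest possible probability that the sample mean absolute deviation about the mean is at most its population value is shown to converge to $e^{-2}$ as the sample size grows. For a fixed distribution, the best asymptotic lower bound is $e^{-1}$ if there is no atom at the mean, and $e^{-2}$ if there is an atom of any prescribed mass. Both results use the recently proved inequality of Feige. Finally, for $c\ge2$, the estimator stays at or below $c$ times its target at all sample sizes with probability at least $(1-1/c)^2$, and this bound is sharp.

*Key words:* association; ballot theorem; dispersion; Feige's inequality; infinite divisibility; median bias.

## 1 Introduction

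Let $X,X_1,X_2,\ldots$ be independent with common law $F\in\mathcal F$, the class of nondegenerate distributions with a finite mean $\mu$. The mean absolute deviation and its sample version are
$$\theta=\mathbb E|X-\mu|,\qquad \hat\theta_n=\frac1n\sum_{i=1}^n|X_i-\bar X_n|.$$

The asymptotic normality of $\hat\theta_n$ under moment and smoothness conditions is treated by Pollard (1989) and Babu and Rao (1992). Segers (2014, Lemma 2.1) obtained an expansion which holds for every integrable, stationary, ergodic series. Put $p=\mathbb P[X>\mu]$, $q=\mathbb P[X<\mu]$, $r=\mathbb P[X=\mu]$ and $\tilde\theta_n=n^{-1}\sum_{i=1}^n|X_i-\mu|$. Then, almost surely,
$$\hat\theta_n=\tilde\theta_n+(q-p)(\bar X_n-\mu)+r\,|\bar X_n-\mu|+o(|\bar X_n-\mu|).\tag{1.1}$$

An atom at the mean thus pushes the estimator upwards. Can overestimation be almost certain? For $\tilde\theta_n$, which uses the true mean, it can. If $X$ is symmetric on $\{-1,0,1\}$, then $\tilde\theta_n>\theta$ with probability at least $(1-r)^n$, however small $r>0$ is. Underestimation by $\hat\theta_n$ can be almost certain too, because the sample may be constant with probability close to one.

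The closest known results concern sums. Feige (2006) conjectured the following inequality, a special case of a conjecture of Samuels (1966). If $Y_1,\ldots,Y_n$ are independent, centered and bounded below by $-h<0$, then, for $\delta>0$,
$$\mathbb P\Big[\sum_{i=1}^nY_i<\delta h\Big]\ge\min\Big\{\frac{\delta}{1+\delta},\Big(1-\frac1{n+\delta}\Big)^n\Big\}\ge\min\Big\{\frac\delta{1+\delta},\frac1e\Big\}.\tag{1.2}$$
Building on Vlassis and Thomas (2026), Nie and Wei (2026) proved the case $\delta=1$ and Fu et al. (2026) the case $\delta\ge1$. The general statement, used below, is Corollary 1.3 in Ling (2026).

Since $\hat\theta_n\le2\tilde\theta_n$, inequality (1.2) gives $\mathbb P[\hat\theta_n\le c\theta]\ge e^{-2/c}-o(1)$ for $c>2$. Applied to each tail separately, it gives $2e^{-1/c}-1-o(1)$ for $c>1$. Neither bound is informative near $c=1$, and we know of no distribution-free bound for $\mathbb P[\hat\theta_n\le\theta]$.

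Our main result, Proposition 3.1, is that the worst case is asymptotically $e^{-2/c}$ for every $c\ge1$. In particular,
$$\lim_{n\to\infty}\ \inf_{F\in\mathcal F}\mathbb P[\hat\theta_n\le\theta]=e^{-2}.$$
Two effects of estimating the mean drive the proof. It replaces the negatively correlated contributions of the two tails by two positively correlated statistics. Near a symmetric two-point law, it also contributes a negative chi-squared term, which supplies the slack $\delta$ required in (1.2).

Section 2 collects the tools. Section 3 proves the main result, determines the effect of an atom at the mean, and gives an exact bound over all sample sizes for $c\ge2$.

## 2 Auxiliary bounds

Call $F$ *standardized* if $\mathbb E X^+=\mathbb E X^-=1$, so that $\mu=0$ and $\theta=2$. This can always be arranged by an affine transformation. Weak convergence is denoted by $\rightsquigarrow$. Write
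$$H_n=\hat\theta_n/2,\qquad U_n=\frac1n\sum_{i=1}^nX_i^+,\qquad V_n=\frac1n\sum_{i=1}^nX_i^-.$$
For $\beta>0$, put $\chi(x)=\min(x^+/\beta,1)$, $\hat A_n=n^{-1}\sum_i\chi(X_i)$ and $\hat B_n=n^{-1}\sum_i\chi(-X_i)$.

**Lemma 2.1.** *For $0\le t\le\beta$,*
$$H_n\le\max(U_n-t\hat A_n,\,V_n+t),\qquad H_n\le\max(U_n+t,\,V_n-t\hat B_n).\tag{2.1}$$
*Moreover, if $|\bar X_n|\le\beta$, then*
$$H_n\le\max(U_n-\hat A_n\bar X_n,\ V_n+\hat B_n\bar X_n).\tag{2.2}$$

*Proof.* The average of $(X_i-t)^+$ is nonincreasing in $t$, and that of $(t-X_i)^+$ is nondecreasing. Both equal $H_n$ at $t=\bar X_n$, so their maximum is at least $H_n$ for every $t$. For $0\le t\le\beta$,
$$(x-t)^+\le x^+-t\chi(x),\qquad (t-x)^+\le x^-+t.$$
This gives the first bound in (2.1). Taking $t=\bar X_n$ in the first of these inequalities gives (2.2) when $\bar X_n\ge0$. The other statements follow by reflection. ∎

**Lemma 2.2.** *Let $F$ be standardized and let $s_\pm=\mathbb E[(X^\pm)^2]\le\infty$. Then*
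$$(1-p)q\,s_++p(1-q)\,s_->1,$$
*unless $F$ is uniform on $\{-2,2\}$.*

*Proof.* By the Cauchy–Schwarz inequality, $s_+\ge1/p$ and $s_-\ge1/q$. The left-hand side is therefore at least $1+r+(p-q)^2/(pq)$. It equals $1$ only if $p=q=1/2$ and $X$ is constant on each half-line. ∎

**Lemma 2.3.** *Let $W$ be infinitely divisible and integrable, with $\mathbb EW\le0$ and Lévy measure $\nu$.*

*(i) If $\nu$ is carried by $[-h,\infty)$, where $h>0$, then $\mathbb P[W\le3h/5]\ge e^{-1}$.*

*(ii) If $\nu$ is carried by $(0,\infty)$ and $W$ is not almost surely zero, then $\mathbb P[W<0]\ge e^{-1}$.*

*Proof.* (i) We may assume $\mathbb EW=0$. The conclusion is preserved under weak limits. Delete the compensated jumps of absolute size at most $\eta$, replace the Gaussian part by compensated jumps of size $\eta$ with the same variance, and let $\eta\downarrow0$. It thus suffices to treat a centered compound Poisson variable, with rate $\lambda$ and integrable jumps $J_i\ge-h$.

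Such a variable is the weak limit of $\sum_{i=1}^n(I_{ni}J_i-\lambda\mathbb EJ_1/n)$, where the $I_{ni}$ are independent Bernoulli$(\lambda/n)$ variables, independent of the $J_i$. The summands are bounded below by $-h-O(1/n)$. Apply (1.2) with $\delta=3/5$, noting that $3/8>1/e$.

(ii) Letting $h\downarrow0$ in (i) gives $\mathbb P[W\le0]\ge e^{-1}$ whenever $\nu$ is carried by $(0,\infty)$. If $\nu=0$, then $W$ is normal or a negative constant, and the claim is clear. Otherwise, choose a measure $\nu'\le\nu$ of small total mass $\eta>0$. In law, $W=W'+J-\mathbb EJ$, where $J$ is compound Poisson with Lévy measure $\nu'$, and $W'$ is independent of $J$ and infinitely divisible with Lévy measure $\nu-\nu'$. As $\mathbb EJ>0$ and $\mathbb EW'\le0$,
$$\mathbb P[W<0]\ge\mathbb P[W'\le0]\,\mathbb P[J=0]\ge e^{-1-\eta}.$$
Let $\eta\downarrow0$. ∎

Let $\psi(y)=\min(y^2,|y|)$. It satisfies $\psi(Cy)\le C^2\psi(y)$ for $C\ge1$, and $\psi(y+z)\le4\psi(y)+4\psi(z)$.

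**Lemma 2.4.** *Let $Y_{n1},\ldots,Y_{nn}$ be independent copies of $Y_n$, where $n\,\mathbb E\psi(Y_n)\le C$, and let $S_n=\sum_i(Y_{ni}-\mathbb EY_n)$.*

*(i) We have $\mathbb E|S_n|\le\sqrt C+2C$.*

*(ii) Suppose that $\mathbb EY_n=0$ and $Y_n\ge-h_n$, where $0<h_n\le1$ and $h_n\to h$. Then every subsequential weak limit $W$ of $S_n$ is infinitely divisible and integrable, with $\mathbb EW\le0$ and Lévy measure carried by $[-h,\infty)$. If $n\,\mathbb E\psi(Y_n)=1$, then $W$ is not almost surely zero.*

*Proof.* For (i), split $Y_n$ according to whether $|Y_n|\le1$. Bound the centered sum of the small parts in $L^2$ and that of the large parts in $L^1$.

In (ii), the array is infinitesimal by Markov's inequality. This yields infinite divisibility and the support of the Lévy measure (Kallenberg, 2002, Chapter 15). For $y\ge-1$,
$$e^{-2y}-1+2y\le5\psi(y),\qquad e^{-y}-1+y\ge\psi(y)/e.$$
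The first bound gives $\mathbb Ee^{-2S_n}\le e^{5C}$, so $S_n^-$ and $e^{-S_n}$ are uniformly integrable. Since $\mathbb ES_n^+=\mathbb ES_n^-$, Fatou's lemma gives $\mathbb EW^+\le\mathbb EW^-<\infty$. If $n\,\mathbb E\psi(Y_n)=1$, the second bound gives $\mathbb Ee^{-W}\ge e^{1/e}>1$. ∎

We normalize sums by the $K$-function of Klass (1980). For a nonnegative variable $f$ with mean one, let $k_n(f)$ be the solution $k>0$ of
$$n\,\mathbb E\psi\big((f-1)/k\big)=1,$$
with $k_n(f)=0$ if $f=1$ almost surely. For positive $k\ge k_n(f)$ and $\varepsilon>0$, Markov's inequality gives
$$n\,\mathbb P[|f-1|\ge\varepsilon]\ \psi(\varepsilon/k)\le1.\tag{2.3}$$
In particular,
$$\mathbb P[|f-1|\ge\varepsilon]\ge\varepsilon>1/n\quad\Longrightarrow\quad k_n(f)^2\ge\varepsilon^3n.\tag{2.4}$$
If $|X|\le Cf$ with $C\ge1$, then $n\,\mathbb E\psi(X/k)\le4C^2(1+n/k^2)$. Hence, by Lemma 2.4(i), for centered $X$ whose law may depend on $n$,
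$$|X|\le Cf\ \text{ and }\ n=O(k_n(f)^2)\quad\Longrightarrow\quad n\bar X_n=O_p(k_n(f)).\tag{2.5}$$

## 3 Sharp lower bounds

We first let the distribution vary with the sample size (Subsection 3.1), then keep it fixed (Subsection 3.2), and finally consider all sample sizes together (Subsection 3.3).

### 3.1 Arbitrary distributions, large samples

**Proposition 3.1.** *Under independent random sampling, for every $c\ge1$,*
$$\lim_{n\to\infty}\ \inf_{F\in\mathcal F}\mathbb P[\hat\theta_n\le c\theta]=e^{-2/c}.$$

*Proof.* **Upper bound.** Fix $0<\lambda<1/c$. Let $X$ take each of the values $\pm1$ with probability $\lambda/n$ and be zero otherwise, so that $\theta=2\lambda/n$. If the sample is not constant and $I$ is the set of indices at which it is maximal, then
$$nH_n\ge\sum_{i\in I}(X_i-\bar X_n)=\frac1n\sum_{i\in I}\sum_{j\notin I}(X_i-X_j)\ge\frac{n-1}n.$$
For large $n$, the event $\hat\theta_n\le c\theta$ therefore forces a constant sample. The probability of this tends to $e^{-2\lambda}$. Let $\lambda\uparrow1/c$.

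For the lower bound, draw the $n$th sample from an arbitrary standardized law $F_n$. We must show that $\liminf\mathbb P[H_n\le c]\ge e^{-2/c}$, and we may pass to subsequences freely.

**Lower bound for $c>1$.** By (2.1), $H_n\le\max(U_n,V_n)$. By tightness, we may assume $(U_n,V_n)\rightsquigarrow(U,V)$. For $s,t\ge0$, put
$$\alpha=1-\mathbb Ee^{-sX^+/n}\le s/n,\qquad\alpha'=1-\mathbb Ee^{-tX^-/n}\le t/n.$$
Since $X^+X^-=0$,
$$\mathbb Ee^{-sU_n-tV_n}=(1-\alpha-\alpha')^n=(1-\alpha)^n(1-\alpha')^n+O(1/n).$$
Thus $U$ and $V$ are independent. For $1<c'<c$, inequality (1.2) with $h=1$ and $\delta=(c'-1)n$ gives $\mathbb P[U\le c']\ge e^{-1/c'}$, and likewise for $V$. Hence
$$\liminf\mathbb P[H_n\le c]\ge\mathbb P[U<c,\,V<c]\ge e^{-2/c'}.$$
Let $c'\uparrow c$.

**Lower bound for $c=1$.** We may assume that $F_n$ converges weakly to the law of a variable $X_0$. Put $u=\mathbb EX_0^+\le1$ and $v=\mathbb EX_0^-\le1$. There are three cases:

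- (a) $u+v<2$;
- (b) $u=v=1$, and $X_0$ is not uniform on $\{-2,2\}$;
- (c) $X_0$ is uniform on $\{-2,2\}$.

In (b) and (c) the laws $F_n$ are uniformly integrable, so $\bar X_n=o_p(1)$. Steps 1–3 treat (a) and (b), and Steps 4–5 treat (c).

*Step 1: two linear statistics.* Let $A=\mathbb E\chi(X)$ and $B=\mathbb E\chi(-X)$ under $F_n$, and define
$$f_1=(1-A)X^++AX^-,\qquad f_2=BX^++(1-B)X^-.$$
Both variables are nonnegative with mean one. Let $A_0,B_0,f_1^0,f_2^0$ be the corresponding objects for $X_0$. Then $(A,B)\to(A_0,B_0)$ and $(f_1,f_2)\rightsquigarrow(f_1^0,f_2^0)$.

In case (a), take $\beta=2$, so that $A,B\le1/2$. Then $\mathbb Ef_1^0=(1-A_0)u+A_0v<1$. Indeed, this is clear if $A_0>0$, while $A_0=0$ implies $u=0$. Similarly, $\mathbb Ef_2^0<1$.

In case (b), $\mathbb Ef_j^0=1$, and
$$\mathbb E[f_1^0f_2^0]=(1-A_0)B_0\,\mathbb E[(X_0^+)^2]+A_0(1-B_0)\,\mathbb E[(X_0^-)^2].$$
As $\beta\downarrow0$, we have $A_0\to\mathbb P[X_0>0]$ and $B_0\to\mathbb P[X_0<0]$. By Lemma 2.2, we can fix $\beta$ such that
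$$\mathbb E[f_1^0f_2^0]>1.\tag{3.1}$$

In both cases $A_0,B_0<1$, and neither $f_j^0$ is almost surely equal to one. Put $k_j=k_n(f_j)$. By (2.4), $n=O(k_j^2)$. Let $T_j$ be the sum of $f_j-1$ over the sample. By Lemmas 2.4 and 2.3(ii), we may assume
$$(T_1/k_1,T_2/k_2)\rightsquigarrow(W_1,W_2),\qquad\mathbb P[W_j<0]\ge e^{-1}.\tag{3.2}$$

*Step 2: association.* The vector $(W_1,W_2)$ is infinitely divisible, with Lévy measure carried by $[0,\infty)^2$. We show that the covariance $\Sigma_{12}$ of its Gaussian part is nonnegative.

Let $D_n$ be the event that $((f_1-1)/k_1,(f_2-1)/k_2)$ has norm at most $\varepsilon$, so that $\mathbb P[D_n]\to1$. By the convergence criterion for triangular arrays (Kallenberg, 2002, Chapter 15),
$$\Sigma_{12}=\lim_{\varepsilon\downarrow0}\lim_{n\to\infty}\frac n{k_1k_2}\,\mathbb E[(f_1-1)(f_2-1);D_n],$$
where $\varepsilon$ runs through continuity radii of the Lévy measure. Moreover,
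$$\mathbb E[(f_1-1)(f_2-1);D_n]\ge\mathbb E[f_1f_2;D_n]-2+\mathbb P[D_n].\tag{3.3}$$
In case (b), the right-hand side is eventually positive, by (3.1) and Fatou's lemma.

In case (a), suppose that $u<1$; the case $v<1$ is symmetric. For $0<t\le k_1$,
$$\mathbb E[|f_1-1|;|f_1-1|>t]\le\frac{k_1^2}{t}\,\mathbb E\psi\big((f_1-1)/k_1\big)=\frac{k_1^2}{nt}.$$
If $k_1^2/n$ were bounded along a subsequence, then $X^+\le2f_1$ would be uniformly integrable along it, contradicting $u<1$. Hence $n/(k_1k_2)\to0$. As the right-hand side of (3.3) is at least $-2$, we again obtain $\Sigma_{12}\ge0$.

A Gaussian vector with nonnegative covariances is associated (Pitt, 1982). So is an infinitely divisible vector without Gaussian part whose Lévy measure is carried by the nonnegative orthant (Resnick, 1988). Sums of independent associated vectors are associated (Esary et al., 1967). Therefore
$$\mathbb P[W_1<0,\,W_2<0]\ge\mathbb P[W_1<0]\,\mathbb P[W_2<0]\ge e^{-2}.\tag{3.4}$$

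*Step 3: the remainders.* On the event $|\bar X_n|\le\beta$, inequality (2.2) reads
$$n(H_n-1)\le\max\big\{T_1-(\hat A_n-A)\,n\bar X_n,\ T_2+(\hat B_n-B)\,n\bar X_n\big\}.\tag{3.5}$$
We have $\mathbb E|\hat A_n-A|\le\sqrt{A/n}$ and $\mathbb E|\bar X_n|\le2$. If $A_0=0$, then $(\hat A_n-A)n\bar X_n=o_p(\sqrt n)=o_p(k_1)$. If $0<A_0<1$, then eventually $|X|\le Cf_1$ for a constant $C$, and (2.5) gives the same conclusion. Likewise, the second remainder is $o_p(k_2)$.

In case (b), $|\bar X_n|\le\beta$ with probability tending to one. In case (a), $T_1<0$ means $V_n+(1-A)\bar X_n<1$, which implies $\bar X_n<2$. Similarly, $T_2<0$ implies $\bar X_n>-2$. In both cases, (3.2), (3.4), (3.5) and the portmanteau theorem yield $\liminf\mathbb P[H_n<1]\ge e^{-2}$.

*Step 4: a second-order bound in case (c).* Let $\sigma(x)=1$ for $x\ge0$ and $\sigma(x)=-1$ otherwise, and let $b=\mathbb E\sigma(X)\to0$. The variable $f=X(\sigma(X)-b)/2$ is nonnegative with mean one. Let $T$ be the sum of $f-1$ over the sample, and put
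$$k=\max(1,k_n(f)),\qquad G_n=\frac1{\sqrt n}\sum_{i=1}^n(\sigma(X_i)-b).$$
By Lindeberg's theorem, $G_n$ is asymptotically standard normal.

For $|s|\le1$, we have $|x-s|\le|x|-s\sigma(x)+2|s|\,\mathbf 1\{|x|\le1\}$. On the event $|\bar X_n|\le1$, it follows that
$$n(H_n-1)\le T-\tfrac12\sqrt n\,\bar X_nG_n+|\bar X_n|\sum_{i=1}^n\mathbf 1\{|X_i|\le1\}.\tag{3.6}$$

Put $Z=2(f-1)/(\sigma(X)-b)$. From $X=2f/(\sigma(X)-b)$ and $\mathbb EX=0$, we get
$$X=\frac{2(\sigma(X)-b)}{1-b^2}+Z-\mathbb EZ.$$
Eventually $|Z|\le3|f-1|$, so Lemma 2.4(i) gives
$$n\bar X_n=\frac{2\sqrt n\,G_n}{1-b^2}+O_p(k).$$
The middle term of (3.6) is thus $-G_n^2+o_p(k)$.

Next, $\pi_n=\mathbb P[|X|\le1]\to0$. For large $n$, $|X|\le1$ implies $f\le3/4$, so (2.3) gives $n\pi_n\le16k^2$. The last term of (3.6) is therefore $O_p((\sqrt n+k)\pi_n)=O_p(k\sqrt{\pi_n})$. With probability tending to one,
$$n(H_n-1)\le T-G_n^2+o_p(k).\tag{3.7}$$

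*Step 5: conclusion in case (c).* If $k\to\infty$, divide (3.7) by $k$. Lemmas 2.4 and 2.3(ii) give $\liminf\mathbb P[H_n<1]\ge e^{-1}$.

If $k$ is bounded, Lemma 2.4 applies to $Y_n=f-1$ with $h=1$. We may assume $(T,G_n)\rightsquigarrow(W,G)$. The limit is infinitely divisible and $G$ is standard normal, so its Lévy measure is carried by the first axis. Regressing the Gaussian part of $W$ on $G$ gives $W=W'+\kappa G$, where $W'$ is independent of $G$ and satisfies the assumptions of Lemma 2.3(i) with $h=1$. By (3.7),
$$\liminf\mathbb P[H_n<1]\ge\mathbb P[W'<G^2-\kappa G]\ge e^{-1}\,\mathbb P[G^2-\kappa G>3/5].$$

The roots of $z^2-\kappa z-3/5$ have product $-3/5$. Writing $\bar\Phi$ for the standard normal tail, the last probability equals $\bar\Phi(s)+\bar\Phi(3/(5s))$ for some $0<s\le\sqrt{3/5}<0.78$. Monotonicity gives the following lower bounds.

| Range of $s$ | Lower bound |
|---|---|
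| $(0,1/3]$ | $\bar\Phi(1/3)>0.369$ |
| $[1/3,0.4]$ | $\bar\Phi(0.4)+\bar\Phi(1.8)>0.380$ |
| $[0.4,0.5]$ | $\bar\Phi(0.5)+\bar\Phi(1.5)>0.375$ |
| $[0.5,0.6]$ | $\bar\Phi(0.6)+\bar\Phi(1.2)>0.389$ |
| $[0.6,0.78]$ | $\bar\Phi(0.78)+\bar\Phi(1)>0.376$ |

Each exceeds $e^{-1}=0.3678\ldots$, which finishes the proof. ∎

**Corollary 3.2.** *There is an absolute constant $\delta_0>0$ such that, under independent random sampling, $\mathbb P[\hat\theta_n\le\theta]\ge\delta_0$ for all $n\ge1$ and all $F\in\mathcal F$.*

*Proof.* By Markov's inequality, one of the intervals $[\mu-2\theta,\mu]$ and $[\mu,\mu+2\theta]$ has mass at least $1/4$. A sample inside an interval of length $2\theta$ has $\hat\theta_n\le\theta$. The probability is thus at least $4^{-n}$, and Proposition 3.1 covers large $n$. ∎

*Remark 3.3.* Kuchibhotla et al. (2024) build confidence sets from independent copies of an estimator with bounded median bias. Here, the minimum of $\ell$ independent copies of $\hat\theta_n$ is a lower confidence bound for $\theta$. By Proposition 3.1, its worst-case error probability over $\mathcal F$ tends to $(1-e^{-2})^\ell$. Uniform asymptotic coverage of 95% therefore holds if and only if $\ell\ge21$.

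### 3.2 A fixed distribution, with or without an atom at the mean

For $0\le r<1$, let $\mathcal F_r$ consist of the laws in $\mathcal F$ with mass $r$ at their mean. An atom of any size squares the best constant.

**Proposition 3.4.** *Under independent random sampling,*
$$\inf_{F\in\mathcal F_r}\ \liminf_{n\to\infty}\mathbb P[\hat\theta_n\le\theta]=\begin{cases}e^{-1}&\text{if }r=0,\\ e^{-2}&\text{if }0<r<1.\end{cases}$$
*If the infimum is restricted to laws with finite variance, the two values become $1/2$ and $1/4$.*

*Proof.* Standardize $F$. Define $f_j$ and $T_j$ as in Step 1 above, with $(p,q)$ in place of $(A,B)$. Then (1.1) becomes
$$n(H_n-1)=\max(T_1,T_2)+o(|n\bar X_n|)\quad\text{almost surely}.\tag{3.8}$$

*Lower bounds.* For $r>0$, use Proposition 3.1. For $r=0$, we have $f_1=f_2$. If $f_1=1$ almost surely, then $F$ is uniform on $\{-2,2\}$ by Lemma 2.2, and $\hat\theta_n\le\theta$ always. Otherwise, (2.4) and (2.5) show that the remainder in (3.8) is $o_p(k_n(f_1))$. Lemmas 2.4 and 2.3(ii) then give the bound $e^{-1}$.

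*Sharpness.* Fix $0<\lambda<1$ and $p,q>0$ with $p+q=1-r$. Put $\gamma=r(1-\lambda)$, $n_j=2^{j^2}$ and $x_j=n_j^{3/4}$. For $j\ge j_0$, place mass $\lambda/n_j$ at $x_j$ and, if $r>0$, the same mass at $-\gamma x_j$. Place mass $r$ at zero. For large $j_0$, one further atom on each half-line completes this to a standardized law with the prescribed $p$ and $q$.

Take $n=n_j$ and consider $n(U_n-1)$ and $n(V_n-1)$. The two added atoms and the levels below $j$ contribute centered sums of $L^2$ norm $O(n_j^{1/2}n_{j-1}^{1/4})=o(x_j)$. The levels above $j$ contribute centered sums of $L^1$ norm $O(n_jn_{j+1}^{-1/4})=o(x_j)$. By (3.8), $n(H_n-1)/x_j$ converges weakly to the maximum of
$$(1-p)(\Pi_1-\lambda)+p\gamma(\Pi_2-\lambda)\quad\text{and}\quad q(\Pi_1-\lambda)+(1-q)\gamma(\Pi_2-\lambda),$$
where $\Pi_1,\Pi_2$ are independent Poisson$(\lambda)$ variables.

The first expression is positive when $\Pi_1\ge1$, because $(1-p)(1-\lambda)>\gamma$. Hence $\liminf\mathbb P[H_n\le1]\le e^{-\lambda}$. If $r>0$ and $q$ is small enough, the second expression is positive when $\Pi_2\ge1$, and the bound improves to $e^{-2\lambda}$. Let $\lambda\uparrow1$.

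*Finite variance.* Exclude the uniform law on $\{-2,2\}$, for which the probability is one. By Lemma 2.2, the correlation $\rho$ of $f_1$ and $f_2$ is positive. By (3.8) and the central limit theorem,
$$\mathbb P[H_n\le1]\to\frac14+\frac{\arcsin\rho}{2\pi}.$$
If $r=0$, then $\rho=1$. If $r>0$, note that all values $s_+\ge1/p$ and $s_-\ge1/q$ can occur. Taking $s_-=qs_+\to\infty$ gives
$$\rho\to\frac{q(1-pq)}{\sqrt{\{(1-p)^2+p^2q\}\{q^2+(1-q)^2q\}}}\le\frac{\sqrt q}{r(1-q)},$$
which tends to zero with $q$. ∎

*Remark 3.5.* Although (1.1) holds for time series, the bounds above do not. Let $X_i=\epsilon_i(1+\zeta_i-\zeta_{i-1})$, where the fair signs $\epsilon_i$ and the Bernoulli$(1/2)$ variables $\zeta_i$ are all independent. This series is bounded, stationary and $1$-dependent, with $\theta=1$, $p=q$ and $r=1/4$. The sum of the $|X_i|-1$ telescopes. Thus (1.1) gives $\sqrt n(\hat\theta_n-\theta)\rightsquigarrow|Y|/4$ with $Y\sim N(0,3/2)$, and $\mathbb P[\hat\theta_n\le\theta]\to0$.

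### 3.3 All sample sizes at once

The maximal ergodic inequality, applied to $\hat\theta_n\le2\tilde\theta_n$, gives $\mathbb P[\sup_n\hat\theta_n\le c\theta]\ge1-2/c$. At $c=2$ this is void, whereas the sharp bound under independence is $1/4$. The proof below does not use (1.2). It adapts the classical reverse martingale proof of the ballot theorem to a $U$-statistic of degree two.

**Proposition 3.6.** *Under independent random sampling, for every $c\ge2$,*
$$\inf_{F\in\mathcal F}\mathbb P\Big[\sup_{n\ge1}\hat\theta_n\le c\theta\Big]=(1-1/c)^2.$$

*Proof.* Center and rescale so that $\mathbb EX^+=\mathbb EX^-=m=1/c$. The event of interest is then that $H_n\le1$ for all $n\ge2$. Take $\beta=1$ and, suppressing the index $n$, put
$$K=n\hat A_n,\quad L=n\hat B_n,\quad a=\sum_{i=1}^n(X_i-1)^+,\quad b=\sum_{i=1}^n(-X_i-1)^+.$$
Thus $nU_n=a+K$ and $nV_n=b+L$. Call $n$ *good* if
$$K(b+L)\le n(n-a)\quad\text{and}\quad L(a+K)\le n(n-b),\tag{3.9}$$
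and *bad* otherwise. These conditions say that $U_n-(1-V_n)\hat A_n\le1$ and $V_n-(1-U_n)\hat B_n\le1$. They force $\min(U_n,V_n)\le1$. Taking $t=1-V_n$ or $t=1-U_n$ in (2.1) shows that $H_n\le1$ for good $n$.

For $n\ge2$, define
$$M_n=1-\frac{a+b}n+\frac{ab-Kb-La-3KL}{n(n-1)}.$$
The diagonal terms of all four products vanish, so $M_n$ is a $U$-statistic with an integrable kernel. It is therefore a reverse martingale with respect to the $\sigma$-fields generated by the unordered first $n$ observations and all later observations. With $A=\mathbb E\chi(X)$ and $B=\mathbb E\chi(-X)$, its mean is
$$\mathbb EM_n=(1-m)^2+(1-2m)(A+B)\ge(1-m)^2.\tag{3.10}$$

If $b>0$, then $L\ge1$. Hence $b\le n$ implies $ab\le nLa$, and so
$$\begin{aligned}n^2M_n&=(n-a)(n-b)+\frac{ab-nLa}{n-1}-\frac{n}{n-1}K(b+3L)\\&\le(n-a)(n-b)-K(b+L).\end{aligned}\tag{3.11}$$
Symmetrically, $a\le n$ implies
$$n^2M_n\le(n-a)(n-b)-L(a+K).\tag{3.12}$$
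In particular, $M_n\le1$ for good $n$.

Now suppose that $n$ is bad and $n+1$ is good. Then $a,b\le n+1$, and we claim that $M_n\le0$.

- If $a,b\le n$, one of the inequalities in (3.9) fails, and (3.11) or (3.12) gives the claim.
- If exactly one of $a,b$ exceeds $n$, then $(n-a)(n-b)\le0$, and again one of these two bounds applies.
- If both exceed $n$, then $K,L\ge1$, and $n(n-1)M_n\le(a-n)(b-n)-n-3<0$.

Fix $N\ge2$. Let $\tau$ be the largest bad index in $\{2,\ldots,N\}$, with $\tau=2$ if there is none. This is a stopping time in reversed time. By optional stopping and (3.10),
$$(1-m)^2\le\mathbb EM_\tau\le\mathbb P[2,\ldots,N\text{ are good}]+\mathbb E[|M_N|;\,N\text{ is bad}].$$
By the law of large numbers, $\mathbb P[N\text{ is bad}]\to0$. Reverse martingales are uniformly integrable, so the last term vanishes as $N\to\infty$. This proves the lower bound.

For sharpness, let $X$ take each of the values $\pm j$ with probability $m/j$ and be zero otherwise. The difference between $H_n$ and $\max(U_n,V_n)$ is at most $|\bar X_n|$ times the fraction of nonzero observations. Hence, as $j\to\infty$ and jointly for finitely many $t>0$,
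$$H_{\lceil jt\rceil}\rightsquigarrow\max\{\Pi_1(t),\Pi_2(t)\}/t,$$
where $\Pi_1,\Pi_2$ are independent Poisson processes with rate $m$. Apply the portmanteau theorem, and let the finite set of times increase to the positive rationals. This gives
$$\limsup_{j\to\infty}\mathbb P\Big[\sup_nH_n\le1\Big]\le\mathbb P[\Pi_1(t)\le t\text{ for all }t>0]^2=(1-m)^2,$$
the equality being the ballot theorem for the Poisson process (Takács, 1967). ∎

*Remark 3.7.* Two questions are left open. The first is whether Corollary 3.2 holds with $\delta_0=e^{-2}$. The second is whether Proposition 3.6 extends to $1<c<2$. The upper bound $(1-1/c)^2$ remains valid there, but the inequality in (3.10) requires $c\ge2$.
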